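# A Simple Counting Proof for the Accuracy of MWEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the accuracy theorem of Hardt, Ligett and McSherry for their MWEM algorithm, with the original constants and success probability. Once the Laplace noise is fixed, each run of the algorithm has probability exponentially small in the error of its own output, and the theorem follows by counting runs.

## 1. Introduction

A curator of sensitive records often wants to publish a synthetic dataset that answers many statistical queries nearly as the real one does. The MWEM algorithm of Hardt, Ligett and McSherry [7] is a standard way to do this under differential privacy. Its accuracy is usually proved one round at a time. One shows that each selected query is probably close to the worst query of its round, carries this estimate through a relative entropy argument, and relates the worst queries of the different rounds to the averaged output.

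In this work we treat all the selections as a single random choice. We write down the probability of an entire run and bound it using one query, the one on which that run's *output* is worst. We never need to show that any individual round selects well.

### 1.1 Our Results

We prove the main theorem of [7] for the unmodified algorithm and for all values of the parameters. The proof is simpler in three ways.

1. **There is no round-by-round guarantee for the Exponential Mechanism.** The largest error in each round, the tail bound on the distance from it, and the union bound over the selections all disappear. One inequality and a count of the runs replace them.
2. **There is no relative entropy.** With suitably centered weights, the two entropy bounds are replaced by the observation that some weight is at least 1.
3. **There is no condition on the step size.** The proof in [7] uses a Taylor estimate that assumes the exponent in each update is at most 1 in absolute value, which is not automatic for noisy measurements. Our estimates hold for all noise values.

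The argument also yields more than the original theorem. It bounds the expected error, and it removes the number of rounds from the failure probability.

## 2. Our Approach

We recall the two mechanisms in Subsection 2.1 and the update rule in Subsection 2.2. Subsection 2.3 states the algorithm and its guarantees, and Section 3 contains the proof.

### 2.1 Datasets and Mechanisms

A dataset is a nonnegative weighting of a finite domain $D$. The private dataset $B$ has $n=\sum_x B(x)\ge1$ records. A linear query is a function $q:D\to[-1,1]$, and its answer on a dataset $A$ is $q(A)=\sum_x q(x)A(x)$. For a finite nonempty set $Q$ of linear queries, write

$$\operatorname{err}(A)=\max_{q\in Q}|q(A)-q(B)|.$$

The Exponential Mechanism [13] with parameter $\varepsilon_0$ and score $s$ selects $q$ with probability proportional to $\exp(\varepsilon_0 s(q)/2)$. The Laplace Mechanism [4] adds independent noise $z\sim\operatorname{Lap}(b)$ to an answer. This noise is symmetric and satisfies $\Pr[|z|>t]=e^{-t/b}$ for $t\ge0$. All logarithms are natural.

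### 2.2 Multiplicative Weights Update Rule

An update along $q$ with step $\eta$ multiplies the weight of each $x$ by $e^{\eta q(x)}$ and then rescales the total to $n$. Because of the rescaling, subtracting a constant from $q$ in the exponent has no effect. In the analysis we will subtract the true mean $q(B)/n$.

### 2.3 Putting Things Together

Figure 1 shows the algorithm. Each round runs each of the two mechanisms with privacy parameter $\varepsilon/(2T)$.

> **Inputs:** dataset $B$, queries $Q$, number of rounds $T\ge1$, privacy parameter $\varepsilon>0$.
>
> Set $A_0(x)=n/|D|$ for all $x\in D$. For $i=1,\dots,T$:
>
> 1. *Select.* Draw $q_i\in Q$ with probability proportional to $\exp\big(\frac{\varepsilon}{4T}s_i(q_i)\big)$, where $s_i(q)=|q(A_{i-1})-q(B)|$.
> 2. *Measure.* Set $m_i=q_i(B)+z_i$, where $z_i\sim\operatorname{Lap}(2T/\varepsilon)$.
> 3. *Update.* Set $A_i(x)\propto A_{i-1}(x)\,e^{\eta_iq_i(x)}$ with total weight $n$, where $\eta_i=\frac{m_i-q_i(A_{i-1})}{2n}$.
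>
> **Output:** $A=(A_0+\dots+A_{T-1})/T$.

*Figure 1: The MWEM algorithm of [7].*

#### 2.3.1 Formal Guarantees

Privacy is immediate from composition. Our subject is the accuracy guarantee, which is Theorem 2.2 of [7].

**Theorem 2.1.** *For all $B$, $Q$, $T$ and $\varepsilon$ as above, the output of MWEM satisfies*

$$\operatorname{err}(A)\le 2n\sqrt{\frac{\log|D|}{T}}+\frac{10T\log|Q|}{\varepsilon}$$

*with probability at least $1-2T/|Q|$.*

The rates that [7] derives for pure and approximate differential privacy follow from this statement by tuning the parameters, and those deductions are unchanged.

#### 2.3.2 Improvements and Variations

Theorem 2.1 says nothing when $T\ge|Q|/2$. The two lemmas in its proof also give the following bounds, which we derive in the Appendix.

**Corollary 2.2.** *The output of MWEM satisfies*

$$\mathbb E\operatorname{err}(A)\le 2n\sqrt{\frac{\log|D|}{T}}+\frac{T(4\log|Q|+3)}{\varepsilon}.$$

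*Moreover, for every $T$, the inequality in Theorem 2.1 fails with probability at most $\frac83|Q|^{-3/2}$.*

### 2.4 Related Work

The proof of Hardt, Ligett and McSherry [7] joins per-round tail bounds to the relative entropy analysis of Hardt and Rothblum [8]; see also Gupta et al. [6]. It remains the standard argument, and Asi et al. [1, Appendix B] follow it in their recent analysis of MWEM.

Fitzsimons [5] and Zou [15] study a variant with a fixed step size and no measurements, on the way to better rates under pure differential privacy. Both work with the probability of a whole transcript, in order to understand how it changes with the input. Their accuracy proofs for the underlying process still go round by round. They combine a regret bound with the gap between the selected query and the worst query of each round, and they control the sum of the gaps by Minkowski's inequality [5, Section 3.2] or a martingale estimate [15, Section 5.2].

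Keeping one term of a normalizing sum and then counting outcomes is the usual analysis of a *single* Exponential Mechanism [13]. Blum, Ligett and Roth [2] apply it to the set of small databases. What we add is that it applies directly to an entire adaptive run of MWEM, if the term we keep is chosen from the run's output (Lemma 3.1). We have not seen this used before.

The deterministic inequality behind Lemma 3.2 is known. It is the sum over rounds of the entropy inequality in [7], and the logarithm of our total weight differs from their potential by a constant. We shorten its proof with the total-weight bookkeeping of Littlestone and Warmuth [12] and Schapire and Singer [14], using Hoeffding's lemma [9] as Cesa-Bianchi and Lugosi do [3, Chapter 2]. The update itself is the exponentiated gradient rule of Kivinen and Warmuth [10], and similar comparisons of squared error with squared noise appear in adaptive filtering [11].

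## 3. Proof of Theorem 2.1

The proof has two parts. A run is unlikely if its output has much larger error than its selected queries had on average. And in every run, that average is small.

Draw the independent noise values $z=(z_1,\dots,z_T)$ before the algorithm starts. Given $z$, everything is determined by the sequence $(q_1,\dots,q_T)\in Q^T$, which we call a *run*. Write $\operatorname{avg}_i$ for the average over $i=1,\dots,T$, and set

$$d_i=q_i(B)-q_i(A_{i-1}),\qquad \alpha=2n\sqrt{\frac{\log|D|}{T}},\qquad \rho=\big(\operatorname{avg}_i z_i^2\big)^{1/2}.$$

Thus $s_i(q_i)=|d_i|$ and $\eta_i=(d_i+z_i)/(2n)$.

**Lemma 3.1.** *Given $z$, a run with output $A$ has probability at most*

$$\exp\Big(\frac\varepsilon4\big(\operatorname{avg}_i|d_i|-\operatorname{err}(A)\big)\Big).$$

*Proof.* Fix the run. This fixes $A$ and all the scores $s_i$. Choose a query $q^*$ attaining $\operatorname{err}(A)$. In the formula for the probability of the run, keep only the term of $q^*$ in each denominator:

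$$\prod_{i=1}^T\frac{\exp\big(\frac{\varepsilon}{4T}|d_i|\big)}{\sum_{q\in Q}\exp\big(\frac{\varepsilon}{4T}s_i(q)\big)}\le\exp\Big(\frac\varepsilon4\big(\operatorname{avg}_i|d_i|-\operatorname{avg}_i s_i(q^*)\big)\Big).$$

Since $A=\operatorname{avg}_iA_{i-1}$, the triangle inequality gives $\operatorname{avg}_i s_i(q^*)\ge|q^*(A)-q^*(B)|=\operatorname{err}(A)$. ∎

For the second part we use Hoeffding's lemma, whose proof we include.

**Fact.** *If $X$ takes finitely many values in an interval of length 2, then $\mathbb E\,e^{\eta X}\le\exp(\eta\,\mathbb EX+\eta^2/2)$ for all real $\eta$.*

*Proof.* The function $f(\eta)=\log\mathbb E\,e^{\eta X}$ has $f(0)=0$ and $f'(0)=\mathbb EX$. Its second derivative is the variance of $X$ after reweighting by $e^{\eta X}$. This is at most 1, because $X$ stays within 1 of the interval's midpoint. Apply Taylor's theorem. ∎

**Lemma 3.2.** *For every $z$ and every run, $\operatorname{avg}_i|d_i|\le\alpha+\rho$.*

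*Proof.* By Subsection 2.2, $A_i$ is proportional to the weights

$$w_i(x)=\exp\Big(\sum_{j\le i}\eta_j\big(q_j(x)-q_j(B)/n\big)\Big).$$

The exponent averages to zero over the records of $B$, so some weight is always at least 1.

The total weight starts at $|D|$. Round $i$ multiplies it by $\mathbb E\,e^{\eta_iX_i}$, where $X_i=q_i(x)-q_i(B)/n$ and $x$ is drawn from $A_{i-1}/n$. As $\mathbb EX_i=-d_i/n$, the Fact (with $\eta^2/2$ weakened to $\eta^2$) gives

$$1\le\sum_xw_T(x)\le|D|\prod_{i=1}^Te^{\eta_i(\eta_i-d_i/n)}=|D|\exp\Big(\sum_{i=1}^T\frac{z_i^2-d_i^2}{4n^2}\Big).$$

Taking logarithms gives $\operatorname{avg}_id_i^2\le\alpha^2+\rho^2\le(\alpha+\rho)^2$, and the lemma follows by Cauchy–Schwarz. ∎

It remains to count.

*Proof of Theorem 2.1.* Let $r=2T\log|Q|/\varepsilon$, so the claimed error bound is $\alpha+5r$. Each $|z_i|$ exceeds $r$ with probability $1/|Q|$, so $\rho\le r$ except with probability at most $T/|Q|$.

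Fix any $z$ with $\rho\le r$. By the two lemmas, a run with $\operatorname{err}(A)>\alpha+5r$ has probability at most $e^{-\varepsilon r}=|Q|^{-2T}$. There are only $|Q|^T$ runs. The total probability of failure is therefore at most

$$\frac{T}{|Q|}+\frac1{|Q|^{T}}\le\frac{2T}{|Q|}.\qquad∎$$

The extension noted at the end of the proof in [7] follows in the same way. For $c>0$, use the thresholds $cr$ and $(3c+2)r$ in place of $r$ and $5r$. Each bad run then has probability at most $|Q|^{-(c+1)T}$, so the failure probability is at most $T|Q|^{-c}+|Q|^{-cT}\le2T/|Q|^c$.

## 4. Conclusions

For the purpose of accuracy, MWEM with fixed noise can be analyzed like one Exponential Mechanism on $Q^T$ whose score is minus the error of the output. Multiplicative Weights contributes a deterministic offset to that score. The factor $T\log|Q|$ in the error bound is the logarithm of the number of runs.

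## Appendix: Proof of Corollary 2.2

Let $Y=\operatorname{err}(A)-\alpha-\rho$. Given $z$, Lemmas 3.1 and 3.2 show that each run has probability at most $e^{-\varepsilon Y/4}$. Summing over runs gives

$$\mathbb E\big[e^{\varepsilon Y/4}\mid z\big]\le|Q|^T.\tag{1}$$

By Jensen's inequality, $\mathbb EY\le4T\log|Q|/\varepsilon$. Also $\mathbb E\rho\le(\mathbb Ez_1^2)^{1/2}=2\sqrt2\,T/\varepsilon\le3T/\varepsilon$. Adding these proves the first claim.

For the second claim, let $\lambda=\varepsilon/(4T)$. Since $u\mapsto u^{1/T}$ is concave, (1) gives $\mathbb E[e^{\lambda Y}\mid z]\le|Q|$. The function $u\mapsto\cosh\sqrt u$ is convex on $[0,\infty)$, as its power series has nonnegative coefficients. Hence

$$\mathbb E\,e^{\lambda\rho}\le2\,\mathbb E\cosh(\lambda\rho)\le2\operatorname{avg}_i\mathbb E\cosh(\lambda z_i)=\frac{2}{1-(2T\lambda/\varepsilon)^2}=\frac83.$$

Together these give $\mathbb E\,e^{\lambda(\operatorname{err}(A)-\alpha)}\le\frac83|Q|$. By Markov's inequality,

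$$\Pr\Big[\operatorname{err}(A)>\alpha+\frac{10T\log|Q|}{\varepsilon}\Big]\le\frac83|Q|\cdot|Q|^{-5/2}=\frac83|Q|^{-3/2}.\qquad∎$$
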